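\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amsfonts,enumerate,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dif}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\mR{{\mathbb R}}
\def\mW{{\mathbb W}}
\def\cE{{\mathcal E}}
\def\cK{{\mathcal K}}
\def\cP{{\mathcal P}}
\def\cS{{\mathcal S}}
\def\sF{{\mathscr F}}
\def\fm{{\mathfrak m}}
\def\e{\varepsilon}
\def\geq{\geqslant}
\def\leq{\leqslant}

\begin{document}
\allowdisplaybreaks

\title[Optimal particle rates for path-dependent MVSDEs]{Optimal particle approximation exponents for Lipschitz path-dependent McKean-Vlasov equations started from a point}
\author{Claude}
\date{Autonomous unpublished manuscript}

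\begin{abstract}
We study the $N$-particle approximation, on a fixed time interval, of path-dependent McKean-Vlasov equations on $\mR^d$ with a deterministic initial value. The coefficients are Lipschitz in the path and, for the quadratic Wasserstein distance, in the marginal law. At least $r$ singular values of the diffusion matrix are bounded away from zero, where $r=0$ is allowed. First, we prove that the mean square error is at most $N^{-\alpha+o(1)}$, with $\alpha=1$ for $d=1$ and $\alpha=\min\{4/(4+d-r),2/d\}$ for $d\geq2$. For $d\leq3$ this improves the known exponent $1/2$. Second, we prove that $\alpha$ is optimal for every $d$ and $r$. In particular, the optimal exponents in the plane are $2/3$, $4/5$ and $1$ for $r=0,1,2$.
\end{abstract}

\maketitle

\section{Introduction}

A McKean-Vlasov stochastic differential equation (MVSDE) describes a typical member of a large interacting population, so the law of the solution enters its coefficients \cite{mckean,sz}. This law is rarely explicit. In simulations it is replaced by the empirical measure of $N$ particles, and one needs to know the error of this replacement.

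Let us recall what is known. For Lipschitz pairwise interactions the mean square error is $O(N^{-1})$ \cite{sz}. Dimension-free rates also hold for coefficients that are smooth enough in the measure \cite{st,al}. If the coefficients are only Lipschitz for the Wasserstein distance $\mW_2$, the standard bound comes from the theorem of Fournier and Guillin \cite{fg}. It is $N^{-1/2}$ for $d<4$, $N^{-1/2}\log N$ for $d=4$ and $N^{-2/d}$ for $d>4$; see \cite{cd} and, for a recent use, \cite{zhao}. Liu and Qiao \cite[Theorem 4.1]{lq} applied this method to coefficients which depend on the past of the solution and on its marginal law, and obtained $N^{-1/2}$ for $d<4$. Dependence on the law of the whole path is a different problem, for which He and Yuan \cite{hy} obtain logarithmic rates.

For independent initial values with a general law, the rate $N^{-1/2}$ cannot be improved. However, in the scheme of \cite{lq} all particles leave from the same point, so any irregularity of the law has to be created by the equation itself. This raises the question of how irregular a law a Lipschitz equation with memory can create.

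We consider the MVSDE
\begin{equation}\label{mv}
\dif X_t=b(X_{t\land\cdot},\mu_t)\dif t+\sigma(X_{t\land\cdot},\mu_t)\dif W_t,\qquad X_0=x_0\in\mR^d,\quad t\in[0,T],
\end{equation}
where $\mu_t$ is the law of $X_t$. We assume the Lipschitz condition of \cite{lq}, and that $\sigma$ has at least $r$ singular values bounded away from zero. Set
\begin{equation}\label{alpha}
\alpha(1,r):=1,\qquad \alpha(d,r):=\min\Big\{\frac{4}{4+d-r},\frac2d\Big\}\quad(d\geq2).
\end{equation}
We prove that the mean square error is at most $N^{-\alpha(d,r)+o(1)}$ (Theorem \ref{upper}). For every $d$ and $r$ we also give one equation whose error is at least $N^{-\alpha(d,r)-o(1)}$ as $N\to\infty$ (Theorem \ref{lower}). Table 1 lists the exponents. The column $r=0$ needs no assumption on the coefficients beyond that of \cite{lq}. To our knowledge the upper bounds for $d\leq3$ are new in this generality, as are the lower bounds with exponents $2/3$ and $4/5$ for $d=2$ and $4/7$ for $d=3$.

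\begin{table}[ht]
\centering
\caption{Exponents of the mean square error.}
\begin{tabular}{ccccc}
\toprule
 & from \cite{fg} & $r=0$ & $r=1$ & $r\geq2$\\
\midrule
$d=1$ & $1/2$ & $1$ & $1$ & --\\
$d=2$ & $1/2$ & $2/3$ & $4/5$ & $1$\\
$d=3$ & $1/2$ & $4/7$ & $2/3$ & $2/3$\\
$d\geq4$ & $2/d$ & $2/d$ & $2/d$ & $2/d$\\
\bottomrule
\end{tabular}
\end{table}

The law $\mu_t$ may be singular, so the matching theorems for regular densities \cite{akt,ast} do not apply. We borrow several other ideas. The rotation of the noise in Lemma \ref{rot} is the Maurey-Pisier device \cite{pisier}. Lemma \ref{test} is a variant of the multidimensional Rio inequality of Bo\l botowski and Bouchitt\'e \cite{bb}, and the argument on the line is modelled on \cite{bl}. Localization by a Poincar\'e inequality is used by Divol, Niles-Weed and Pooladian \cite{dnp}, whose upper bound for estimating smooth transport maps also yields the exponent $4/(d+4)$. Trace bounds for smoothing kernels appear in \cite{ast}. Wasserstein distances serve as coefficients in counterexamples for mean field control in \cite{ddj}. Finally, one of our examples uses Knopp's curve \cite{sagan} in the spirit of Whitney's example \cite{wh}.

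Section \ref{pre} contains the assumptions and three lemmas. The upper bound is proved in Section \ref{up}. Section \ref{low} reduces the lower bound to two examples, which are built in Section \ref{exam}.

Below, $C$ and $c$ are positive constants which do not depend on $N$ and may differ between occurrences.

\section{The particle approximation of path-dependent MVSDEs}\label{pre}

In this section we fix the setting and collect the tools for the upper bound.

Let $C_T^d:=C([0,T];\mR^d)$, with the supremum norm $\|\cdot\|_T$. Let $\cP_2(\mR^d)$ be the space of probability measures with finite second moment. We write $\mu(f):=\int f\dif\mu$ and $\fm(\mu):=\int x_1\,\mu(\dif x)$, and $e_1,\dots,e_d$ is the standard basis. The Brownian motion $W$ has any dimension $m$, and $(\sF_t)$ is its augmented filtration. For $b:C^d_T\times\cP_2(\mR^d)\to\mR^d$, $\sigma:C^d_T\times\cP_2(\mR^d)\to\mR^{d\times m}$ and $r\in\{0,\dots,d\}$ we assume:

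\begin{enumerate}
\item[($\mathbf H_1$)] There is a constant $K$ such that for all $w,v,\mu,\nu$
$$
|b(w,\mu)-b(v,\nu)|+\|\sigma(w,\mu)-\sigma(v,\nu)\|\leq K\big(\|w-v\|_T+\mW_2(\mu,\nu)\big).
$$
\item[($\mathbf H_2^r$)] There is $\lambda>0$ such that for all $w,\mu$ the matrix $\sigma\sigma^*(w,\mu)$ has at least $r$ eigenvalues in $[\lambda,\infty)$, counted with multiplicity.
\end{enumerate}

Condition ($\mathbf H_1$) implies linear growth, so it is the condition ($\mathbf H_1'$) of \cite{lq}. Under it Eq.(\ref{mv}) has a unique strong solution, and
\begin{equation}\label{holder}
\mW_2(\mu_s,\mu_t)\leq C|s-t|^{1/2}.
\end{equation}
Given independent copies $W^1,\dots,W^N$ of $W$, the particle system is
$$
\dif X^{i,N}_t=b(X^{i,N}_{t\land\cdot},\mu^N_t)\dif t+\sigma(X^{i,N}_{t\land\cdot},\mu_t^N)\dif W^i_t,\quad X_0^{i,N}=x_0,\quad \mu^N_t:=\frac1N\sum_{j=1}^N\delta_{X^{j,N}_t}.
$$
Let $X^i$ solve Eq.(\ref{mv}) with the noise $W^i$, and set
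$$
\bar\mu^N_t:=\frac1N\sum_{j=1}^N\delta_{X^j_t},\qquad \cE_N:=\mE\|X^{1,N}-X^1\|_T^2.
$$
By exchangeability,
\begin{equation}\label{exch}
\mE\mW_2^2(\mu^N_t,\bar\mu^N_t)\leq\mE|X^{1,N}_t-X^1_t|^2 .
\end{equation}
As usual, (\ref{exch}), the Burkholder-Davis-Gundy (BDG) inequality and Gronwall's inequality give
\begin{equation}\label{coupling}
\cE_N\leq C\int_0^T\mE\mW_2^2(\bar\mu^N_t,\mu_t)\dif t.
\end{equation}

\begin{lemma}\label{rot}
Assume ($\mathbf H_1$). Then $\big\|\|X\|_T\big\|_{L^p}\leq e^{Cp}$ for all $p\geq2$. Moreover, for $0\leq t_0<t\leq T$ there is, on an extended probability space, an absolutely continuous random curve $(\gamma_u)_{u\in[0,1]}$ such that:
\begin{enumerate}[(i)]
\item $\gamma_0=X_t$, and every $\gamma_u$ has the law $\mu_t$;
\item given $\sF_{t_0}$, $\gamma_0$ and $\gamma_1$ are independent and identically distributed;
\item $\|\dot\gamma_u\|_{L^p}\leq e^{Cp}\sqrt{t-t_0}$ for all $p\geq2$ and almost all $u$.
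\end{enumerate}
\end{lemma}

\begin{proof}
The BDG constant is $O(\sqrt p)$ for continuous martingales \cite{by}. With Minkowski's inequality this gives
$$
\Big\|\sup_{s'\leq s}\Big|\int_0^{s'}H_v\dif W_v\Big|\Big\|_{L^p}^2\leq Cp\int_0^s\|H_v\|_{L^p}^2\dif v ,
$$
and the first claim follows from Gronwall's inequality.

Let $W'$ be an independent copy of $W$, and define the Brownian motions
$$
W^{(u)}_s:=W_{s\land t_0}+\cos\tfrac{\pi u}2\,(W_s-W_{s\land t_0})+\sin\tfrac{\pi u}2\,(W'_s-W'_{s\land t_0}).
$$
Let $X^{(u)}$ solve Eq.(\ref{mv}) with the noise $W^{(u)}$. These processes have the same law and agree on $[0,t_0]$. For $D(s):=\big\|\|X^{(u)}-X^{(v)}\|_s\big\|_{L^p}^2$ and $s\in[t_0,t]$, the inequality above yields
$$
D(s)\leq Cp\int_{t_0}^sD(s')\dif s'+Cp\,e^{Cp}|u-v|^2(t-t_0).
$$
So $u\mapsto X^{(u)}_t$ is Lipschitz in $L^p$ with constant $e^{Cp}\sqrt{t-t_0}$. A Lipschitz curve in $L^2$ is the integral of its almost everywhere derivative. Let $\dot\gamma$ be a jointly measurable version of this derivative, and put $\gamma_u:=X_t+\int_0^u\dot\gamma_v\dif v$. Then $\gamma_u=X_t^{(u)}$ a.s. for each $u$, which gives (i) and (ii). Fatou's lemma gives (iii).
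\end{proof}

\begin{lemma}\label{test}
For $\mu,\nu\in\cP_2(\mR^d)$ there is $f\in C^1(\mR^d)$ with $2$-Lipschitz gradient such that
$$
\mW_2^2(\mu,\nu)\leq2(\nu-\mu)(f),\qquad \|\nabla f\|_{L^2(\mu)}\leq2\mW_2(\mu,\nu).
$$
\end{lemma}

\begin{proof}
An optimal coupling is carried by $\{(x,y):y\in\partial\psi(x)\}$ for a proper lower semicontinuous convex function $\psi$ \cite[Theorem 2.12]{vil}. The Moreau envelope $\Psi(z):=\inf_x\{\psi(x)+|z-x|^2/2\}$ is $C^1$. Every point of $\mR^d$ is uniquely of the form $x+y$ with $y\in\partial\psi(x)$, and $\nabla\Psi(x+y)=y$. Hence $f(z):=\Psi(2z)-|z|^2$ satisfies
$$
\nabla f\big(\tfrac{x+y}2\big)=y-x,\qquad y\in\partial\psi(x).
$$
Since $\partial\psi$ is monotone, $\nabla f$ is $2$-Lipschitz. Expanding $f$ at the midpoint, we get $f(y)-f(x)\geq|y-x|^2/2$ and $|\nabla f(x)|\leq2|y-x|$. Now integrate against the coupling.
\end{proof}

For the rest of this section and the next, $N\geq3$ and
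$$
R:=\exp\big((\log N)^{2/3}\big),\qquad\Omega_t:=\{\|X\|_t\leq R\}.
$$
We write $A\preceq B$ if for every $\eta>0$ we have $A\leq C_\eta N^\eta B$, where $C_\eta$ depends only on $\eta$ and the equation. A quantity is \emph{negligible} if it is $O(N^{-q})$ for every $q$. If $\|Y\|_{L^p}\leq e^{Cp}$ for all $p\geq2$, then $\mP(|Y|>R)$ is negligible, by Markov's inequality with $p=\sqrt{\log N}$.

\begin{lemma}\label{ball}
Assume ($\mathbf H_1$) and ($\mathbf H_2^r$) with $r\geq1$. Let $0<\e\leq t\land\frac12$, and let $Q$ be a cube of side $h\in[N^{-1},\sqrt\e]$. Then
$$
\mP(\{X_t\in Q\}\cap\Omega_t\,|\,\sF_{t-\e})\preceq(h/\sqrt\e)^r\quad a.s.
$$
\end{lemma}

\begin{proof}
Let $x$ be the centre of $Q$, fix $a\in(0,r)$, and set $V_s(y):=(s+|y-x|^2)^{-a/2}$.

{\bf Step 1.} We prove that for $s\leq1/2$ and $s/2\leq v-u\leq s$,
\begin{equation}\label{onestep}
\mE[V_{s^2}(X_v)|\sF_u]\leq C_a(1+\|X\|_u)^{2a}V_s(X_u).
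\end{equation}

Put $Y:=X_u+\sigma(X_{u\land\cdot},\mu_u)(W_v-W_u)$. The triangle inequality gives
$$
\frac{s+|X_u-x|^2}{s^2+|X_v-x|^2}\leq2+2\Big(1+\frac{2|X_v-X_u|^2}s\Big)\Big(1+\frac{|X_v-Y|^2}{s^2}\Big)\frac s{|Y-x|^2}.
$$
We condition on $\sF_u$. By ($\mathbf H_1$), (\ref{holder}) and the BDG inequality, the conditional $L^p$ norms of $\sup_{[u,v]}|X-X_u|/\sqrt s$ and of $|X_v-Y|/s$ are at most $C_p(1+\|X\|_u)$. By ($\mathbf H_2^r$), some $r$-dimensional orthogonal projection of $(Y-x)/\sqrt s$ has a conditional density bounded by $C$. So $\sqrt s/|Y-x|$ has bounded conditional moments of each order in $(0,r)$. Raise the display to the power $a/2$ and use H\"older's inequality to get (\ref{onestep}).

{\bf Step 2.} We iterate (\ref{onestep}).

Let $s_j:=\e^{2^j}$, and let $J\geq1$ be minimal with $s_J\leq h^2$. Then $J\leq C\log\log N$. Put $u_j:=t-s_j$ for $j<J$ and $u_J:=t$, so that $s_j/2\leq u_{j+1}-u_j\leq s_j$. On $\Omega_t$ all $\|X\|_{u_j}$ are at most $R$. Therefore
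$$
\mE[V_{s_J}(X_t)1_{\Omega_t}|\sF_{t-\e}]\leq(C_aR^{2a})^J\e^{-a/2}.
$$
Here $(C_aR^{2a})^J=N^{o(1)}$, and $V_{s_J}\geq ch^{-a}$ on $Q$. Since $h/\sqrt\e\geq N^{-1}$ and $a<r$ is arbitrary, the lemma follows.
\end{proof}

\section{The upper bound for the error}\label{up}

In this section we prove that the exponent (\ref{alpha}) is always achieved.

\begin{theorem}\label{upper}
Assume ($\mathbf H_1$) and ($\mathbf H_2^r$), and let $x_0$ be deterministic. Then for every $\eta>0$ there is $C_\eta$ such that
$$
\cE_N\leq C_\eta N^{-\alpha(d,r)+\eta},\qquad N\geq1.
$$
\end{theorem}

\begin{proof}
Fix $t\in(0,T]$ and write $\mu:=\mu_t$, $\Delta:=\bar\mu_t^N-\mu$ and $\delta_*:=N^{-\alpha(d,r)/2}$. Note that $\delta_*\geq N^{-1/2}$. By (\ref{coupling}) it suffices to show that $\mE\mW_2^2(\bar\mu^N_t,\mu)\preceq\delta_*^2$. For $d\geq4$ this is the bound of \cite[Theorem 1]{fg} recalled in the introduction, since each moment of $\mu_t$ is bounded in $t$. So let $d\leq3$.

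{\bf Step 1.} We reduce the claim to a linear estimate.

Let $\cK$ be the set of $f\in C^1(\mR^d)$ with $2$-Lipschitz gradient and $\mu(f)=0$. For $f\in\cK$ set
$$
\delta_f:=\|\nabla f\|_{L^2(\mu)}+\delta_*.
$$
We shall find a random variable $U\geq0$ such that
\begin{equation}\label{goal}
\|U\|_{L^2}\preceq\delta_*\quad\text{and, a.s.,}\quad\Delta(f)\leq\delta_fU\ \text{ for all }f\in\cK.
\end{equation}
By Lemma \ref{test}, $D:=\mW_2(\bar\mu^N_t,\mu)$ then satisfies $D^2\leq2(2D+\delta_*)U$. Hence $D^2\leq16U^2+4\delta_*U$, which proves the claim.

Comparing $x$ with a point drawn from $\mu$, and using $1\leq\sqrt N\delta_f$, we get for $f\in\cK$
\begin{equation}\label{growth}
|\nabla f(x)|\leq C\sqrt N\delta_f(1+|x|),\qquad|f(x)|\leq C\sqrt N\delta_f(1+|x|^2).
\end{equation}
The tails will be controlled by
$$
U_0:=\sqrt N\int_{|x|>R}(1+|x|^2)(\bar\mu^N_t+\mu)(\dif x),
$$
whose $L^2$ norm is negligible.

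{\bf Step 2.} We prove (\ref{goal}) for $d=1$.

Let $F$ and $F_N$ be the distribution functions of $\mu$ and $\bar\mu_t^N$. Take $\gamma$ from Lemma \ref{rot} with $t_0=0$. Its endpoints are independent, so almost every $x$ lies between them with probability $2F(x)(1-F(x))$. Hence
$$
2\int f'^2F(1-F)\dif x\leq\int_0^1\mE\big[f'(\gamma_u)^2|\dot\gamma_u|\big]\dif u\preceq\delta_f^2 .
$$
For the last bound, the event $|\dot\gamma_u|\leq R$ contributes at most $R\delta_f^2$. By (\ref{growth}) and H\"older's inequality, its complement contributes a negligible multiple of $\delta_f^2$.

Let $Z^2:=\int_{-R}^R(F_N-F)^2/(F(1-F))\dif x$, with $0/0=0$. Then $\mE Z^2\leq2R/N$, and
$$
\Delta(f)=-\int f'(F_N-F)\dif x\leq\Big(\int f'^2F(1-F)\dif x\Big)^{1/2}Z+C\delta_fU_0 .
$$
This gives (\ref{goal}).

{\bf Step 3.} For $d\in\{2,3\}$, we approximate $\cK$ by spaces of small dimension.

Take $\gamma$ from Lemma \ref{rot} with any $t_0<t$. Splitting as above according to whether $|\dot\gamma_u|\leq R\sqrt{t-t_0}$, we obtain
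\begin{equation}\label{condvar}
2\,\mE\Var(f(X_t)|\sF_{t_0})=\mE|f(\gamma_1)-f(\gamma_0)|^2\leq\int_0^1\mE\big[|\nabla f(\gamma_u)|^2|\dot\gamma_u|^2\big]\dif u\preceq(t-t_0)\delta_f^2.
\end{equation}

Put $h_l:=2^{-l}\sqrt{\delta_*}$, and let $\ell\geq1$ be minimal with $h_\ell\leq N^{-1/2}$. Consider the half-open cubes of the grid $h_l\mathbb Z^d$ that meet $\{|x|\leq R\}$. Let $S_l$ be the space of functions which are affine on each of these cubes and vanish elsewhere. Then $\dim S_l\preceq h_l^{-d}$. Let $T_lf\in S_l$ consist of the first-order Taylor polynomials of $f$ at the centres. By (\ref{growth}), and since $h_l^2=4^{-l}\delta_*$,
\begin{equation}\label{taylor}
\|f-T_lf\|_{L^2(\mu)}+\|f(X_t)1_{\Omega_t^c}\|_{L^2}\leq C4^{-l}\delta_f,\qquad l\leq\ell.
\end{equation}

We claim that there are deterministic subspaces $E_l\subset S_l$, $0\leq l\leq\ell$, such that for all $f\in\cK$
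\begin{equation}\label{width}
\dist_{L^2(\mu)}(f,E_l)\preceq4^{-l}\delta_f,\qquad\dim E_l\preceq n_l:=h_l^{-d}\min\{1,\delta_*/h_l\}^r .
\end{equation}
By (\ref{condvar}) with $t_0=0$ we may take $E_0=\{0\}$. Let $l\geq1$ and $\e:=16^{-l}$. If $r=0$ or $h_l\leq\delta_*$, take $E_l=S_l$; this includes $l=\ell$. Otherwise, if $\e>t$, then $E_l=\{0\}$ works, again by (\ref{condvar}) with $t_0=0$.

In the remaining case $h_l/\sqrt\e=\delta_*/h_l<1$, and Lemma \ref{ball} applies. Regard $S_l$ as a subspace of $L^2(\mu)$, and define the contraction
$$
A:S_l\to L^2(\mP),\qquad Ag:=\mE[g(X_t)1_{\Omega_t}|\sF_{t-\e}].
$$
If $g$ is supported in one cube, the conditional Cauchy-Schwarz inequality and Lemma \ref{ball} give $\|Ag\|^2\preceq(\delta_*/h_l)^r\|g\|^2$. The space $S_l$ has an orthonormal basis of such functions, so $\operatorname{tr}A^*A\preceq n_l$. Let $E_l$ be spanned by the eigenvectors of $A^*A$ with eigenvalue greater than $1/2$. Then $\dim E_l\preceq n_l$, and for $g\in S_l$
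$$
\tfrac12\dist(g,E_l)^2\leq\|g\|^2-\|Ag\|^2=\mE\big[g(X_t)^21_{\Omega_t^c}\big]+\mE\Var\big(g(X_t)1_{\Omega_t}|\sF_{t-\e}\big).
$$
For $g=T_lf$ the right side is $\preceq16^{-l}\delta_f^2$, by (\ref{condvar}) and (\ref{taylor}). This proves (\ref{width}).

{\bf Step 4.} We prove (\ref{goal}) for $d\in\{2,3\}$.

Let $Z_l^2:=\sum_i\Delta(\varphi_i)^2$, where $(\varphi_i)$ is an $L^2(\mu)$-orthonormal basis of $E_{l-1}+E_l$. Since $n_l$ increases, $\mE Z_l^2\preceq n_l/N$. The $\mu$-null elements of $S_0+\dots+S_\ell$ form a finite-dimensional space, so a.s. they all vanish at the sample points. Thus a.s. $|\Delta(g)|\leq Z_l\|g\|_{L^2(\mu)}$ for all $g\in E_{l-1}+E_l$.

Let $g_l$ be the projection of $f$ on $E_l$ for $l<\ell$, and let $g_\ell:=T_\ell f$. Then $g_0=0$ and
$$
|\Delta(f)|\leq\sum_{l=1}^\ell|\Delta(g_l-g_{l-1})|+Ch_\ell^2+C\delta_fU_0\preceq\delta_f\Big(\sum_{l=1}^\ell4^{-l}Z_l+\delta_*+U_0\Big).
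$$
Since $\ell\leq C\log N$, it remains to check that $4^{-l}\sqrt{n_l/N}\leq\delta_*$. We have
$$
4^{-l}\sqrt{n_l}=\delta_*^{-1}h_l^{2-d/2}\min\{1,\delta_*/h_l\}^{r/2}.
$$
As a function of $h_l$, this increases on $(0,\delta_*]$ and is a power on $[\delta_*,\sqrt{\delta_*}]$. Therefore
$$
4^{-l}\sqrt{n_l/N}\leq N^{-1/2}\max\big\{\delta_*^{1-d/2},\delta_*^{-(d-r)/4}\big\}\leq\delta_*,
$$
where we used $\alpha\leq2/d$ and $\alpha\leq4/(4+d-r)$. This finishes the proof.
\end{proof}

\begin{remark}\rm
Some restriction on the initial value is needed. Take $\mu_0=(\delta_0+\delta_{e_1})/2$, $\sigma=0$ and $b(w,\mu)=\mW_2(\mu,\mu_0)e_1$. Then $X$ is constant and all particles undergo the same monotone translation. The triangle inequality gives
$$
(1+T)|X_T^{1,N}-X^1_T|\geq T\,\mW_2(\mu_0^N,\mu_0).
$$
With independent initial values we get $\cE_N\geq cN^{-1/2}$. With one random initial value shared by all particles we get $\cE_N\geq c$. For this reason we take the common initial value of \cite{lq} to be deterministic.
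\end{remark}

\section{The lower bound for the error}\label{low}

In this section we state the optimality of Theorem \ref{upper} and reduce it to two examples. The first lemma turns a sampling error into an error of the particle system.

\begin{lemma}\label{transfer}
Let $b_0,\sigma$ satisfy ($\mathbf H_1$) with $|\fm(\mu)-\fm(\nu)|$ in place of $\mW_2(\mu,\nu)$. Let $(\mu_t)$ be the marginal laws of the corresponding solution, and set
$$
G(\nu):=\inf_{s\in[0,T]}\mW_2(\nu,\mu_s),\qquad b(w,\nu):=b_0(w,\nu)+G(\nu)e_1.
$$
Then $b,\sigma$ satisfy ($\mathbf H_1$), and their particle error satisfies
\begin{equation}\label{tr1}
\int_0^T\mE G(\bar\mu^N_t)\dif t\leq C\big(\sqrt{\cE_N}+N^{-1/2}\big).
\end{equation}
Suppose in addition that for a given $t$
\begin{equation}\label{clock}
\fm(\mu_s)=s\quad\text{and}\quad\mW_2(\mu_s,\mu_t)\leq C_0|s-t|\quad\text{for all }s\in[0,T].
\end{equation}
Then $\mE\mW_2(\bar\mu_t^N,\mu_t)\leq(1+C_0)\mE G(\bar\mu^N_t)+CC_0N^{-1/2}$.
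\end{lemma}

\begin{proof}
The maps $G$ and $\fm$ are $1$-Lipschitz, and $G(\mu_t)=0$. So ($\mathbf H_1$) holds and the solution of Eq.(\ref{mv}) is unchanged. Subtracting the equations for $X^{1,N}$ and $X^1$, we get
\begin{align*}
e_1\int_0^TG(\mu^N_t)\dif t={}&X_T^{1,N}-X^1_T-\int_0^T\big(b_0(X^{1,N}_{t\land\cdot},\mu^N_t)-b_0(X^1_{t\land\cdot},\mu_t)\big)\dif t\\
&-\int_0^T\big(\sigma(X^{1,N}_{t\land\cdot},\mu^N_t)-\sigma(X^1_{t\land\cdot},\mu_t)\big)\dif W^1_t.
\end{align*}
By (\ref{exch}), $\|\fm(\mu^N_t)-\fm(\mu_t)\|_{L^2}\leq\sqrt{\cE_N}+CN^{-1/2}$. So the right side has $L^2$ norm at most $C(\sqrt{\cE_N}+N^{-1/2})$. Also $\mE G(\bar\mu^N_t)\leq\mE G(\mu_t^N)+\sqrt{\cE_N}$, and (\ref{tr1}) follows.

Under (\ref{clock}) we have $|s-t|\leq\mW_2(\nu,\mu_s)+|\fm(\nu)-t|$ for every $\nu$ and $s$. Hence $\mW_2(\nu,\mu_t)\leq(1+C_0)G(\nu)+C_0|\fm(\nu)-t|$. Take $\nu=\bar\mu^N_t$.
\end{proof}

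The second lemma bounds the sampling error from below when the law has many weakly connected parts.

\begin{lemma}\label{cells}
Let $N\geq2$, and let $\mu,\nu_0,\dots,\nu_N\in\cP_2(\mR^d)$ be carried by a Borel set $\cS$. Let $\phi_1,\dots,\phi_n:\cS\to[0,1]$ be Borel functions with $\phi_i\phi_j=0$ for $i\neq j$ and
\begin{equation}\label{quad}
|\phi_i(x)-\phi_i(y)|\leq\Lambda|x-y|^2+\e,\qquad x,y\in\cS,
\end{equation}
for some $\Lambda,\e>0$. Suppose that $\Var_\mu\phi_i\geq p$ for all $i$, where
\begin{equation}\label{size}
p\geq1/N,\qquad n\sqrt{p/N}\geq16\big(\e+\sqrt{(\log N)/N}\big).
\end{equation}
Then the empirical measure $\hat\mu^N$ of $N$ independent samples from $\mu$ satisfies
$$
\mE\min_j\mW_2(\hat\mu^N,\nu_j)\geq\tfrac12\sqrt{\e/\Lambda}.
$$
\end{lemma}

\begin{proof}
Let $Y_i:=(\hat\mu^N-\mu)(\phi_i)$. Since $N\Var_\mu\phi_i\geq1$, we have $\mE Y_i^4\leq4(\mE Y_i^2)^2$. H\"older's inequality then gives $\mE|Y_i|\geq\frac12\sqrt{p/N}$. As $Y_i$ is centred, $\mE|Y_i-z|\geq\frac12\mE|Y_i|$ for every real $z$. So
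$$
\Sigma_j:=\sum_i|(\hat\mu^N-\nu_j)(\phi_i)|\quad\text{satisfies}\quad\mE\Sigma_j\geq4\e+4\sqrt{(\log N)/N}.
$$
Changing one sample changes $\Sigma_j$ by at most $2/N$. By McDiarmid's inequality, $\mP(\Sigma_j<4\e)\leq N^{-8}$. Thus $\min_j\Sigma_j\geq4\e$ with probability at least $1/2$.

On the other hand, for given $x,y$ at most two of the differences in (\ref{quad}) are nonzero. Integrating their sum against an optimal coupling gives $\Sigma_j\leq2\Lambda\mW_2^2(\hat\mu^N,\nu_j)+2\e$. The lemma follows.
\end{proof}

\begin{theorem}\label{lower}
Let $T>0$, $d\geq1$ and $0\leq r\leq d$. There are $m\leq d$ and coefficients $b,\sigma$, independent of $N$, which satisfy ($\mathbf H_1$) and ($\mathbf H_2^r$) and for which, with $x_0=0$,
$$
\lim_{N\to\infty}\frac{\log\cE_N}{\log N}=-\alpha(d,r).
$$
\end{theorem}

\begin{proof}
By Theorem \ref{upper} only a lower bound is needed. After a linear change of time we may take $T=4$.

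If $\alpha(d,r)=1$, take $b=\fm(\mu)e_1$ and $\sigma=I$. Then $X=W$ and
$$
X^{1,N}_T-X^1_T=e_1\int_0^T(e^{T-s}-1)\dif\bar W_s,
$$
where $\bar W$ is the average of the first coordinates of $W^1,\dots,W^N$. So $\cE_N\geq c/N$.

If $d\geq3$ and $\alpha(d,r)=2/d$, use Lemma \ref{transfer} with $b_0=e_1$ and $\sigma=I$. For $t\in[1,4]$, condition (\ref{clock}) holds and the density of $\mu_t$ is at most $1$. Thus any $N$ balls of radius $cN^{-1/d}$ carry at most half of its mass, and $\mW_2(\bar\mu^N_t,\mu_t)\geq cN^{-1/d}$. Hence $\cE_N\geq cN^{-2/d}$ for large $N$.

The remaining pairs $(d,r)$ are $(2,0)$, $(3,0)$ and $(2,1)$. They are treated in Propositions \ref{exA} and \ref{exB}.
\end{proof}

\begin{remark}\rm
Let $Y^i$ be the continuous Euler-Maruyama scheme with $M$ steps for the particle system. The proof of \cite[Theorem 4.1]{lq} shows that $\mE\|X^{i,N}-Y^i\|_T^2\leq C/M$ under ($\mathbf H_1$), uniformly in $N$. Therefore
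$$
\tfrac12\cE_N-C/M\leq\mE\|X^i-Y^i\|_T^2\leq2\cE_N+C/M.
$$
So, for a deterministic initial value, the term $\Gamma_N$ of that theorem can be replaced by $N^{-a}$ for every $a<\alpha(d,0)$, and for no $a>\alpha(d,0)$.
\end{remark}

\section{Two examples}\label{exam}

In this section $T=4$ and $x_0=0$. In both examples the path on $[0,1]$ selects one of many destinations, and the memory of the equation later sends the solution there. For $k\geq10$ put
$$
L_k:=k^{-2}-(k+1)^{-2},\qquad h_k:=2^{-k}L_k,
$$
and note that $ck^{-3}\leq L_k\leq Ck^{-3}$. Constants do not depend on $k$. Subscripts on $w$, $x$ and $y$ denote coordinates.

\begin{lemma}\label{select}
Fix an integer $q\geq1$. There are maps $\rho_{k,i}:C([0,1];\mR)\to[0,1]$, for $k\geq10$ and $1\leq i\leq2^{qk}$, such that at most one of them is nonzero at any path, $\rho_{k,i}$ is $Ck^2$-Lipschitz, and a real Brownian motion $W$ satisfies
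\begin{equation}\label{event}
\mP\big(\rho_{k,i}(W)=1,\ \|W\|_1\leq1/5\big)\geq ck^{-2}2^{-qk}.
\end{equation}
\end{lemma}

\begin{proof}
We use the L\'evy-Ciesielski coefficients. Put $\zeta_0(w):=w(1)$. Let $j=2^l,\dots,2^{l+1}-1$ enumerate the dyadic intervals $[u,v]$ of length $2^{-l}$, and put
$$
\zeta_j(w):=2^{l/2}\big(2w(\tfrac{u+v}2)-w(u)-w(v)\big).
$$
For $j\geq1$ this map is $4\sqrt j$-Lipschitz. The variables $\zeta_j(W)$ are independent and standard normal, and
$$
\|W\|_1\leq|\zeta_0(W)|+S,\qquad S:=\sum_{l\geq0}2^{-l/2}\max_{2^l\leq j<2^{l+1}}|\zeta_j(W)|.
$$
The series converges a.s., and its terms are independent with $0$ in their supports. So $p_0:=\mP(S\leq1/10)>0$.

Let $I_k:=(\frac1{k+1},\frac1k)$, and let $i$ enumerate the sign vectors $(\epsilon_j)\in\{\pm1\}^{qk}$. Define
$$
\rho_{k,i}:=\min\Big\{1,\ 3k(k+1)\dist(\zeta_0,I_k^c),\ \frac{2qk}{p_0}\min_{1\leq j\leq qk}(\epsilon_j\zeta_j)_+\Big\}.
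$$
The first two properties are clear. The event in (\ref{event}) contains the intersection of three independent events: $\zeta_0$ lies in the middle third of $I_k$; the signs of $\zeta_1,\dots,\zeta_{qk}$ are $(\epsilon_j)$; and $S\leq1/10$ together with $\min_{1\leq j\leq qk}|\zeta_j|\geq p_0/(2qk)$. Their probabilities are at least $ck^{-2}$, $2^{-qk}$ and $p_0/2$.
\end{proof}

A longer path is restricted to $[0,1]$ before $\rho_{k,i}$ is applied. We shall use the following consequence of the lemma. If $\Gamma_{k,i}$ are $Ck^{-2}$-Lipschitz maps on $[0,1]$ with $\Gamma_{k,i}(0)=0$, then $\sum_{k,i}\Gamma_{k,i}\circ\rho_{k,i}$ is bounded and Lipschitz. Indeed, at most two terms contribute to any increment.

\subsection{An example with vanishing noise}

Here each destination is the end of a long arc folded into a small cube. The arc is chosen so that the quadratic cost gains little from shortcuts.

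\begin{lemma}\label{arc}
For every $k\geq10$ there is an injective $2^k$-Lipschitz curve $g_k:[0,1]\to[0,1]^2$ with $g_k(0)=0$ and
$$
|s-t|\leq Ck^2|g_k(s)-g_k(t)|^2+4^{-k},\qquad s,t\in[0,1].
$$
\end{lemma}

\begin{proof}
We work in $\mathbb C$. Put $\varphi:=(\pi-1/k)/4$ and $z_*:=(1+\mathrm i\tan\varphi)/2$, and define $\kappa$ and $\beta$ by $\kappa=|z_*|=2^{-\beta}$. Since $\kappa^{-2}=2(1+\sin\frac1{2k})$, we have $1<2\beta\leq1+1/k$.

The similarities $F_0(z):=z_*\bar z$ and $F_1(z):=z_*+(1-z_*)\bar z$ have ratio $\kappa$. They map the triangle with vertices $0,1,z_*$ onto its subtriangles $\triangle_0$, with vertices $0,z_*,\kappa^2$, and $\triangle_1$, with vertices $z_*,1,1-\kappa^2$. These lie in $\{\operatorname{Re}z\leq1/2\}$ and $\{\operatorname{Re}z\geq1/2\}$ respectively. Seen from $z_*$, they are separated by the angle $\pi-4\varphi=1/k$. Hence
\begin{equation}\label{cone}
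|x-y|\geq\sin(1/k)\max\{|x-z_*|,|y-z_*|\},\qquad x\in\triangle_0,\ y\in\triangle_1.
\end{equation}

Let $f_0(s):=s$. Let $f_{n+1}(s)$ be $F_0(f_n(2s))$ for $s\leq1/2$ and $F_1(f_n(2s-1))$ for $s\geq1/2$. Then $f_n$ is a $(2\kappa)^n$-Lipschitz curve from $0$ to $1$ in the large triangle. Put $\psi_n(u):=\min\{u^\beta,(2\kappa)^nu\}$, so that $\psi_{n+1}(u)=\kappa\psi_n(2u)$. We claim that
$$
|f_n(s)|\geq\tfrac12\psi_n(s),\quad|f_n(s)-1|\geq\tfrac12\psi_n(1-s),\quad|f_n(s)-f_n(t)|\geq\tfrac14\sin(1/k)\psi_n(|s-t|).
$$
This is clear for $n=0$. Assume it for $n$. The first bound for $n+1$ follows by scaling if $s\leq1/2$, and from $\operatorname{Re}f_{n+1}(s)\geq1/2$ otherwise. The second is symmetric. The third follows by scaling if $s$ and $t$ lie in the same half of $[0,1]$. Otherwise one of them, say $s$, satisfies $|s-1/2|\geq|s-t|/2$. The first two bounds for $n$ then give
$$
|f_{n+1}(s)-z_*|\geq\tfrac12\psi_{n+1}(|s-t|/2)\geq\tfrac14\psi_{n+1}(|s-t|),
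$$
and (\ref{cone}) completes the induction.

Take $g_k:=f_{2k}$. Then $(2\kappa)^{2k}\leq2^k$, and for $4^{-k}\leq u\leq1$ we have $\psi_{2k}(u)^2=u^{2\beta}\geq u/4$. This proves the lemma.
\end{proof}

\begin{proposition}\label{exA}
Let $d\in\{2,3\}$ and $m=1$. There are coefficients satisfying ($\mathbf H_1$) such that $\cE_N\geq cN^{-4/(d+4)}(\log N)^{-10}$ for all large $N$.
\end{proposition}

\begin{proof}
{\bf Step 1.} We construct the destinations.

Divide the cube $[(k+1)^{-2},k^{-2}]\times[0,L_k]^{d-1}$ into $2^{dk}$ cubes $Q_{k,i}$ of side $h_k$. Let $q_{k,i}$ be the corner of $Q_{k,i}$ with the smallest coordinates, and let $p_{k,i}:=q_{k,i}+\frac{h_k}3(1,\dots,1)$. Regard $g_k$ as a curve in $\mR^d$ and put
$$
A_{k,i}(s):=p_{k,i}+\tfrac{h_k}3g_k(s),\qquad s\in[0,1].
$$
This arc has length at most $L_k/3$, and its distance from $\partial Q_{k,i}$ is at least $h_k/3$.

Let $\Gamma_{k,i}:[0,1]\to\mR^d$ be the following curve, run at constant speed. It goes along the first axis from $0$ to $(k+1)^{-2}e_1$, then by a shortest route along edges of the cubes $Q_{k,j}$ to $q_{k,i}$, then straight to $p_{k,i}$, and finally along $A_{k,i}$. Its length is at most $Ck^{-2}$. With $q=d$ in Lemma \ref{select}, the functional
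$$
\Phi:=\sum_{k,i}\Gamma_{k,i}\circ\rho_{k,i}
$$
is bounded and Lipschitz. It takes values in the union $\cS$ of all these curves.

{\bf Step 2.} We construct the equation, using the mean as a clock.

Choose bounded Lipschitz functions $a,\psi,\theta,\tau$ on $\mR$ as follows. The function $a$ equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The function $\psi$ equals $1$ on $[-\frac12,\frac12]$ and $0$ outside $(-1,1)$. The function $\theta$ is supported in $[2,3]$ and has integral $1$. Finally, $\tau(z)=z$ on $[-1,1]$.

Let $\dif Z_t=a(t)\psi(Z_t)\dif W_t$ with $Z_0=0$, and let $v:=\mE\Phi(Z)$. Then $|Z|\leq1$, and $Z=W$ on $[0,1]$ whenever $\|W\|_1\leq1/5$. Define
$$
\sigma(w,\mu):=a(\fm(\mu))\psi(w_2(4))e_2,\qquad b_0(w,\mu):=e_1+\theta(\fm(\mu))\big(\Phi(w_2)-v-\tau(w_2(2))e_2\big).
$$
All factors are bounded and Lipschitz, so Lemma \ref{transfer} applies. The process
$$
X_t=te_1+Z_te_2+\big(\Phi(Z)-v-Z_2e_2\big)\int_0^t\theta(s)\dif s
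$$
has $\fm(\mu_t)=t$, and substitution shows that it is the solution. For $t\in[3,4]$ we have $X_t=\Phi(Z)-v+te_1$. So $\mu_t$ is a translate of the law $\nu$ of $\Phi(Z)$, and (\ref{clock}) holds uniformly for $t\in[\frac72,4]$.

{\bf Step 3.} We estimate the error.

Fix $k>10$. Define $\phi_i(A_{k,i}(s)):=s$, and $\phi_i:=0$ on the rest of $\cS$. We check (\ref{quad}) with
$$
\Lambda=Ck^2h_k^{-2},\qquad\e=4^{-k}.
$$
We may assume that $x$ lies on $A_{k,i}$. If $y$ does too, use Lemma \ref{arc}. If $y$ lies on the segment from $q_{k,i}$ to $p_{k,i}$, then $y\leq p_{k,i}\leq x$ in each coordinate. So $|x-y|\geq|x-p_{k,i}|$, and we use Lemma \ref{arc} with $t=0$. Every other $y\in\cS$ lies outside the interior of $Q_{k,i}$, and then $|x-y|\geq h_k/3$.

By (\ref{event}), $\nu(\phi_i=1)\geq ck^{-2}2^{-dk}$. By (\ref{event}) for the index $(10,1)$, $\nu(\phi_i=0)\geq c$. Thus
$$
\Var_\nu\phi_i\geq\nu(\phi_i=1)\,\nu(\phi_i=0)\geq p:=ck^{-2}2^{-dk}.
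$$
Let $k$ be minimal with $2^{(d+4)k}\geq N(\log N)^3$. With $n=2^{dk}$ we have $n\sqrt{p/N}=ck^{-1}2^{dk/2}N^{-1/2}$, so (\ref{size}) holds for large $N$. Lemma \ref{cells}, with $\mu=\nu_j=\nu$, gives for $t\in[\frac72,4]$
$$
\mE\mW_2(\bar\mu_t^N,\mu_t)\geq ck^{-4}4^{-k}\geq cN^{-2/(d+4)}(\log N)^{-5}.
$$
This is of larger order than $N^{-1/2}$, so Lemma \ref{transfer} gives the result.
\end{proof}

\subsection{An example with nowhere vanishing noise}

Now the solution may never come to rest. We make it diffuse along the vertical teeth of a comb. A path that has not selected a tooth stays on the horizontal axis. A path that has selected one receives a small vertical push, which multiplicative noise can amplify.

\begin{proposition}\label{exB}
Let $d=m=2$. There are coefficients satisfying ($\mathbf H_1$) and ($\mathbf H_2^1$) such that $\cE_N\geq N^{-4/5-o(1)}$ as $N\to\infty$.
\end{proposition}

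\begin{proof}
{\bf Step 1.} We define the coefficients.

Take $q=1$ in Lemma \ref{select}, and put $a_{k,i}:=(k+1)^{-2}+(i-\frac12)h_k$ for $1\leq i\leq2^k$. For $w\in C_4^2$ set
\begin{align*}
\Phi(w)&:=\sum_{k,i}a_{k,i}\min\{1,2\rho_{k,i}(w_1)\},\\
\Psi(w)&:=\min\{1,(w_1(2)-w_1(1))_+\}\sum_{k,i}k^{-2}(2\rho_{k,i}(w_1)-1)_+ .
\end{align*}
Choose a Lipschitz function $g:\mR^2\to[-1,1]$ with $g(x)=x_1x_2$ on $\{1\leq x_2\leq3,\ |x_1x_2|\leq1\}$, and set
$$
\Theta(w):=(-1)\vee\sup_{s\leq4}\Big\{g(w(s))-2|w_2(s)-2|-2\sup_{s\leq u\leq4}(2-w_2(u))_+\Big\}.
$$
The functionals $\Phi,\Psi,\Theta$ are Lipschitz and bounded by $1$.

Let $\vartheta:\mR^2\to[0,1]$ be Lipschitz, equal to $1$ on $[-\frac12,\frac12]^2$ and to $0$ outside $[-\frac34,\frac34]^2$. Let $\chi:\mR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,3]$ and to $1$ on $[4,\infty)$. Put
$$
P(z,a,h):=(z\chi'(z)+\chi(z))a-\chi'(z)h,\qquad\tilde P:=z\partial_zP-P.
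$$
Write $x:=w(4)$, evaluate $\vartheta$ at $x$, and evaluate $P,\tilde P$ at $(x_2,\Phi(w),\Theta(w))$. Define
$$
\sigma(w):=\begin{pmatrix}\vartheta\sqrt{(1-x_1^2)_+}&P-x_1\\0&x_2\end{pmatrix},\qquad
b_0(w):=\begin{pmatrix}\frac12\big((1-\vartheta)x_1+\tilde P\big)\\[2pt]\frac12x_2+\vartheta\Psi(w)\end{pmatrix}.
$$
These maps are Lipschitz and do not depend on the measure. If $|x_2|\geq\frac12$, the Hilbert-Schmidt norm of $\sigma$ is at least $\frac12$. If $|x_2|<\frac12$, then $P=0$, and either $|x_1|\geq\frac12$ or $\vartheta=1$; so the same bound holds. Hence ($\mathbf H_2^1$) holds with $\lambda=1/8$.

{\bf Step 2.} We identify the solution.

Write $W=(W',W'')$. Consider the system
\begin{align*}
\dif Z_t&=\vartheta\sqrt{(1-Z_t^2)_+}\,\dif W'_t-Z_t\dif W''_t+\tfrac12(1-\vartheta)Z_t\dif t,\\
\dif B_t&=B_t\dif W''_t+\big(\tfrac12B_t+\vartheta\Psi_t\big)\dif t,\\
X_t&:=\big(Z_t+\chi(B_t)(\Phi-Z_t),\,B_t\big),
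\end{align*}
with $Z_0=B_0=0$, $\vartheta=\vartheta(Z_t,B_t)$, $\Psi_t=\Psi(X_{t\land\cdot})$ and $\Phi=\Phi(X_{1\land\cdot})$. For $t\leq1$ we have $\Psi_t=0$, so we first solve on $[0,1]$ with $B=0$ and $X=(Z,0)$. This determines $\Phi$. On $[1,4]$ the coefficients are locally Lipschitz with linear growth, so the system has a strong solution. It satisfies
\begin{equation}\label{Bformula}
B_t=\int_0^te^{W''_t-W''_s}\,\vartheta(Z_s,B_s)\Psi_s\,\dif s\geq0.
\end{equation}

By It\^o's formula, $H:=ZB$ satisfies
$$
\dif H=\vartheta\big(B\sqrt{(1-Z^2)_+}\,\dif W'+(Z\Psi_t-\tfrac12H)\dif t\big).
$$
So $H$ is constant on every time interval that $(Z,B)$ spends outside $[-\frac34,\frac34]^2$. In particular $|H|\leq1$.

We claim that $\Theta(X_{t\land\cdot})=H_t$ whenever $B_t\geq3$. At the last time $s\leq t$ with $B_s=2$, the expression in braces equals $H_s=H_t$. For any $s\leq t$ with $|B_s-2|\geq1$ or $\min_{[s,t]}B\leq1$, it is at most $-1$. For the other $s\leq t$ we have $g(X_s)=H_s=H_t$, so it is at most $H_t$. This proves the claim.

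The first coordinate of $X$ is $Z+F$, where $F=F(B,H)$ and $F(z,h):=\chi(z)(\Phi-h/z)$. All derivatives of $F$ vanish for $z\leq3$, while $\vartheta$ and $\dif H$ vanish when $B>3/4$. With $D:=z\partial_z$, It\^o's formula therefore gives
$$
\dif F=DF\,\dif W''+\tfrac12D^2F\,\dif t.
$$
Moreover $DF+F=P$ and $D^2F-F=\tilde P$, evaluated at $(B,\Phi,H)$, and both vanish for $B\leq3$. Also $\vartheta F=0$ and $\vartheta(Z,B)=\vartheta(X)$. Adding $\dif F$ to $\dif Z$ and using the claim, we see that $X$ solves Eq.(\ref{mv}) with the coefficients $b_0,\sigma$.

If $\rho_{k,i}(Z)\leq1/2$ for all $k,i$, then $B\equiv0$ by (\ref{Bformula}). Otherwise $\Phi=a_{k,i}$ for the selected index. So every $\mu_s$, $s\in[0,4]$, is carried by the comb
$$
\cS:=\{x_2\leq4\}\cup\bigcup_{k,i}\big(\{a_{k,i}\}\times[4,\infty)\big).
$$

{\bf Step 3.} We prove that for large $k$, all $i$ and all $t\in[\frac72,4]$,
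\begin{equation}\label{tooth}
\mu_t\big(\{a_{k,i}\}\times[6,\infty)\big)\geq2^{-k}e^{-C(\log k)^2}.
\end{equation}

Until $(Z,B)$ leaves $[-\frac12,\frac12]^2$, the process $Z$ is a martingale with quadratic variation $t$. Continuing it by the increments of $W'$, we obtain an $(\sF_t)$-Brownian motion $\tilde W$. Let $A_1\in\sF_1$ be the event in (\ref{event}) for $\tilde W$, and let
$$
A_2:=\Big\{\tilde W_2-\tilde W_1\geq\tfrac1{10},\ \sup_{1\leq s\leq3}|\tilde W_s-\tilde W_1|\leq\tfrac15,\ \sup_{1\leq s\leq3}|W''_s-W''_1|\leq L\Big\}.
$$
The first two conditions have a fixed positive conditional probability given $\sF_1$. So $\mP(A_2|\sF_1)\geq c$ if $L$ is a large enough constant.

On $A_1\cap A_2$ we have $\Phi=a_{k,i}$ and $\Psi_s\leq k^{-2}$. By (\ref{Bformula}), $B\leq2e^{2L}k^{-2}<\frac12$ on $[0,3]$ for large $k$. Also $|\tilde W|\leq\frac25$ there, so the square is not left before time $3$. Hence $\vartheta=1$ and $\Psi_s\geq k^{-2}/10$ on $[2,3]$, and (\ref{Bformula}) gives $B_3\geq ck^{-2}$. Finally $B_t\geq B_3e^{W''_t-W''_3}$, and this is at least $6$ with conditional probability at least $e^{-C(\log k)^2}$. Together with (\ref{event}), this proves (\ref{tooth}).

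{\bf Step 4.} We estimate the error.

For $x\in\cS$ put $\phi_i(x):=1_{\{x_1=a_{k,i}\}}\min\{1,(x_2-5)_+\}$. Suppose that $\phi_i(x)>0$ and $y\in\cS$. If $y_1=x_1$, then $|\phi_i(x)-\phi_i(y)|\leq|x-y|$. Otherwise $|x-y|\geq h_k/2$. So (\ref{quad}) holds with
$$
\Lambda=4h_k^{-2},\qquad\e=h_k^2.
$$
For $k>10$ we have $\phi_i(X_t)=0$ on the event $A_1$ of the index $(10,1)$. With (\ref{tooth}) this gives $\Var_{\mu_t}\phi_i\geq p:=2^{-k}e^{-C(\log k)^2}$ for $t\in[\frac72,4]$.

Let $k$ be minimal with $2^{5k}\geq N\exp((\log\log N)^3)$. Then (\ref{size}) holds with $n=2^k$ for large $N$. Apply Lemma \ref{cells} with $\mu=\mu_t$ and $\nu_j=\mu_{4j/N}$. By (\ref{holder}), uniformly for $t\in[\frac72,4]$,
$$
\mE G(\bar\mu^N_t)\geq\tfrac14h_k^2-CN^{-1/2}=N^{-2/5-o(1)}.
$$
Now (\ref{tr1}) gives the result.
\end{proof}

\begin{remark}\rm
Both examples use memory. We do not know whether the exponents for $(d,r)=(2,0)$, $(2,1)$ and $(3,0)$ remain optimal when the coefficients depend only on the present state and its law.
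\end{remark}

\end{document}
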